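# The Solvability Range and the Complexity Exponents of Systems of Generalized Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Ceng–Yao system of two generalized equilibria, with constants $\nu_k$ and $\zeta_k$-inverse strongly monotone mappings, in an infinite-dimensional real Hilbert space. The ratios $\ell_k=\nu_k/\zeta_k$ are usually assumed to be less than 2. We prove that all such systems on bounded closed convex sets are solvable if and only if $\ell_1+\ell_2\le4$, and we give a strongly convergent algorithm for solvable systems in this range. For data that come from convex functions, we determine the worst-case number of evaluations that a deterministic method needs to reach a small residual $\varepsilon$, starting within distance one of a solution. Throughout the range, up to absolute constants and a factor $\log^3(1/\varepsilon)$, this number is
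$$\big[(4-\ell_1-\ell_2)\,\varepsilon+|\ell_1-\ell_2|\,\varepsilon^{3/2}+\varepsilon^2\big]^{-1/2}.$$
The exponent of $1/\varepsilon$ is therefore $1/2$ below the line $\ell_1+\ell_2=4$, is $1$ at its midpoint, and is $3/4$ on the rest of the line. Above the line no finite number of evaluations suffices. The solvability criterion and the exponents extend to cyclic systems of any length.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A mapping $A:H\to H$ is $\zeta$-inverse strongly monotone, where $\zeta>0$, if $\langle Ax-Ay,x-y\rangle\ge\zeta\|Ax-Ay\|^2$ for all $x,y$. Every bifunction $\Theta:C\times C\to\mathbf R$ is assumed to satisfy the usual conditions, for all $x,y,z\in C$:

- (H1) $\Theta(x,x)=0$;
- (H2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (H3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;
- (H4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

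In 2010, Ceng and Yao [3] introduced the system of generalized equilibrium problems (SGEP), extending the system of variational inequalities in [2]. Their system has two equations. We state it for $m\ge2$ equations, with indices taken modulo $m$. Given bifunctions $\Theta_k$, $\zeta_k$-inverse strongly monotone mappings $A_k:H\to H$ and constants $\nu_k>0$, find $(x_1,\dots,x_m)\in C^m$ such that
$$\Theta_k(x_k,x)+\langle A_kx_{k+1},x-x_k\rangle+\frac1{\nu_k}\langle x_k-x_{k+1},x-x_k\rangle\ge0\qquad(x\in C,\ 1\le k\le m).\tag{1}$$
Let $T_k=T^{\Theta_k}_{\nu_k}$ be the resolvent of $\Theta_k$, and put $B_k=\nu_kA_k$ and $\ell_k=\nu_k/\zeta_k$. Then (1) says that $x_k=T_k(I-B_k)x_{k+1}$ for all $k$. Its solutions correspond to the fixed points $x_1$ of
$$G=T_1(I-B_1)\cdots T_m(I-B_m).$$

If all $\ell_k<2$, then $G$ is nonexpansive. This is the basis of [2, 3] and of our starting point [1], which proves strong and weak convergence of composite algorithms for the SGEP with side constraints. However, the $\nu_k$ are not step sizes that one may choose. They belong to the problem, and changing them changes its solutions. It is therefore natural to ask for which constants the system can be solved, and at what cost.

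The calculus of conically averaged mappings [4] reaches some parameters with one $\ell_k>2$. As for cost, Halpern's iteration finds a point of residual $\varepsilon$ for a nonexpansive mapping in $O(1/\varepsilon)$ steps [5], and Park and Ryu [6] proved this optimal. For a single smooth convex function the exponent drops to $1/2$ [7, 8]. But Baillon, Combettes and Cominetti [9] showed that even cycles of three projections have no variational characterization, so convex minimization does not apply directly to cyclic systems. Acceleration beyond minimization has been studied through spectral shapes, with local guarantees, by Azizian et al. [10], and through operator decompositions by Lee, Ryu and Yun [11].

We answer both questions in terms of the quadratic form
$$Q(d)=\sum_{k=1}^m(2-\ell_k)d_k^2\quad\text{on the hyperplane }\ d_1+\dots+d_m=0\ \text{ of }\mathbf R^m .$$
Call the system *potential* if each $A_k$ is the gradient of a convex function and $\Theta_k(x,y)=\varphi_k(y)-\varphi_k(x)$, with $\varphi_k:C\to\mathbf R$ convex and lower semicontinuous. The table gives the optimal exponent of $1/\varepsilon$ in the number of evaluations of the $T_k$ and $A_k$, for deterministic methods and $\dim H=\infty$.

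| Type | The form $Q$ | Case $m=2$ | Potential systems | All systems |
|---|---|---|---|---|
| I | positive definite | $\ell_1+\ell_2<4$ | $1/2$ | $1$ |
| II | $Q\ge0$, singular, some $\ell_k>2$ | $\ell_1+\ell_2=4$, $\ell_1\ne\ell_2$ | $3/4$ | $1$ |
| III | $Q\ge0$, singular, all $\ell_k\le2$ | $\ell_1=\ell_2=2$ | $1$ | $1$ |
| IV | takes a negative value | $\ell_1+\ell_2>4$ | no finite bound | no finite bound |

In types I–III every system on a bounded set $C$ has a solution. In type IV this fails, even for potential systems.

The central case is type II, for which we know of no earlier complexity result. There the symmetric part of the coupling between the equations degenerates in one more direction. After a regularization of size $\mu$, we multiply two of the equations by weights $1\pm c\sqrt\mu$. This restores coercivity of order $\sqrt\mu$ in that direction and leads to the exponent $3/4$. The matching lower bound encodes in the system a random walk with drift of order $t$ and killing rate of order $t^4$.

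Several tools are borrowed. Product-space formulations of cyclic problems appear in [12], and diagonal weights for games go back to Rosen [13]. Our algorithm nests the Peaceman–Rachford method [14] and Nesterov's method [7]. Nested acceleration of this kind was used for saddle problems in [15], and inexact accelerated steps were analyzed in [16]. The lower bounds use Nemirovsky's resisting oracle [8], and the nonexistence example uses a variant of Kakutani's mapping [17].

## 2. Preliminaries

We write $a\lesssim b$ if $a\le cb$, where $c$ depends only on $m$ and an upper bound for the $\ell_k$, unless stated otherwise. Such constants are absolute when $m=2$ and $\ell_1+\ell_2\le4$.

Real $n\times n$ matrices act on $H^n$ in the natural way. Inequalities between quadratic forms pass from $\mathbf R^n$ to $H^n$ by expansion in an orthonormal basis. For symmetric positive definite $P$ we put $\|p\|_P^2=\langle Pp,p\rangle$.

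**Definition 1.** Fix the $\nu_k$, the $\zeta_k$ and a starting point $x^0\in H$. A *call* is an evaluation of one $T_k$ or one $A_k$ at a point of $H$. A deterministic algorithm chooses each call, and its output, as an arbitrary function of the previous answers.

Let $N_{\rm all}(\varepsilon)$ be the least $n$ for which some such algorithm with at most $n$ calls returns $x$ with $\|x-Gx\|\le\varepsilon$, for every system with $\operatorname{dist}(x^0,\operatorname{Fix}G)\le1$. Define $N_{\rm pot}(\varepsilon)$ in the same way for potential systems. If no such $n$ exists, the value is $\infty$.

**Lemma 2** (see [18] for (i) and [19] for the rest).

(i) For $w\in H$ there is a unique $T_kw=z\in C$ such that $\nu_k\Theta_k(z,x)+\langle z-w,x-z\rangle\ge0$ for all $x\in C$. The mapping $T_k$ is firmly nonexpansive. In a potential system it is the proximal mapping of $\nu_k\varphi_k$, extended by $+\infty$ outside $C$.

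(ii) Every firmly nonexpansive $J:H\to H$ equals $(I+\mathcal A)^{-1}$ for a maximal monotone $\mathcal A$. If $J$ is the gradient of a convex function, then $\mathcal A$ is the subdifferential of a proper lower semicontinuous convex function.

(iii) An $L$-Lipschitz gradient of a convex function on $H$ is $1/L$-inverse strongly monotone.

(iv) Let $\mathcal A$ be maximal monotone and let $M$ be bounded, linear and monotone. Then $\mathcal A+M$ is maximal monotone, and its zero set $\mathcal Z$ is closed and convex. Given $p^0$ and $\mu>0$, there is a unique $p_\mu$ with
$$0\in\mathcal Ap_\mu+Mp_\mu+\mu(p_\mu-p^0).\tag{2}$$
If $\mathcal Z\ne\emptyset$, then $\|p_\mu-p^0\|\le\operatorname{dist}(p^0,\mathcal Z)$ and $p_\mu\to P_{\mathcal Z}p^0$ strongly as $\mu\downarrow0$. Otherwise $\|p_\mu\|\to\infty$.

**Lemma 3.** In type II, exactly one $\ell_k$ exceeds 2, the others are less than 2, and the kernel of $Q$ is spanned by $d^*=(1/(2-\ell_k))_k$. In type III, at least two of the $\ell_k$ equal 2.

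*Proof.* Suppose that $\ell_j>2$. Testing $Q\ge0$ on the difference of two coordinate vectors gives $2-\ell_k\ge\ell_j-2>0$ for $k\ne j$. A vector $d$ of the hyperplane is in the kernel exactly when $(2-\ell_k)d_k$ does not depend on $k$. This proves the first assertion. In type III, a nonzero vector of the kernel has sum zero and is supported on $\{k:\ell_k=2\}$. ∎

For the next lemma, fix $\mu\in(0,1/2]$ and a maximal monotone operator $\mathcal B$ on $H^n$ with $0\in\mathcal B0$. Call a matrix $K$ *admissible* if $\langle Kp,p\rangle\ge\mu^2\|p\|^2$ and $\|K\|\le1/\mu$. Then $J_K=(\mathcal B+K)^{-1}$ is defined everywhere, is $\mu^{-2}$-Lipschitz, and vanishes at 0. An *$r$-approximation* of $J_K$ is a mapping $\tilde J$ with $\|\tilde Jb-J_Kb\|\le\mu^r\|b\|$ for all $b$.

**Lemma 4.** Let $K$ and $P$ be admissible, let $P$ be symmetric, and let $1\le\tau\le\mu^{-2}$. Assume one of the following:

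(a) $\|p\|_P^2+\|Kp\|_{P^{-1}}^2\le2\tau\langle Kp,p\rangle$ for all $p$;

(b) $\mathcal B=\partial h$ for a proper lower semicontinuous convex $h$, the matrix $K$ is symmetric, and $\tau^{-2}P\le K\le P$.

Then for every $r>0$ there are $r'$ and $c$, depending only on $r$, such that an $r$-approximation of $J_K$ can be evaluated with at most $c\tau\log(1/\mu)$ evaluations of any $r'$-approximation of $J_P$.

*Proof.* Let $p^*=J_Kb$. We write $\Lambda$ for a power of $1/\mu$ with a sufficiently large absolute exponent. The norms $\|\cdot\|$, $\|\cdot\|_P$ and $\|\cdot\|_{P^{-1}}$ agree up to such factors, and $\|p^*\|\le\mu^{-2}\|b\|$.

Suppose that each evaluation of $J_P$ has error at most $\eta\le\|b\|$. We shall give an iteration in which every argument of $J_P$ has norm at most $\Lambda\|b\|$, and the $j$th computed value lies within
$$\Lambda\big(e^{-j/(2\tau)}\|b\|+\eta\big)\tag{3}$$
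of $p^*$. This suffices. Indeed, take $\eta=\mu^r\|b\|/(2\Lambda)$ and choose $r'$ with $\mu^{r'}\Lambda\le\mu^r/(2\Lambda)$. By induction on the steps, an $r'$-approximation makes errors at most $\eta$. After $c\tau\log(1/\mu)$ steps, (3) is at most $\mu^r\|b\|$.

(a) Starting from $w_0=0$, iterate
$$\Psi w=b+(P-K)(P+K)^{-1}(2PJ_Pw-w+b).$$
If $w=Pp+g$ with $g\in\mathcal Bp$, then $2PJ_Pw-w=Pp-g$. By monotonicity, $2PJ_P-I$ is therefore nonexpansive for $\|\cdot\|_{P^{-1}}$. Also,
$$\|(P\pm K)p\|_{P^{-1}}^2=\|p\|_P^2+\|Kp\|_{P^{-1}}^2\pm2\langle Kp,p\rangle .$$
Hence $\Psi$ is a contraction in this norm, with constant at most $\sqrt{(\tau-1)/(\tau+1)}\le e^{-1/\tau}$. Its fixed point is $w^*=b+(P-K)p^*$, and $J_Pw^*=p^*$. The inexact iterates satisfy
$$\|w_{j+1}-w^*\|_{P^{-1}}\le e^{-1/\tau}\|w_j-w^*\|_{P^{-1}}+2\mu^{-1/2}\eta .$$
Summing this recursion gives both required bounds.

(b) Put $\theta=1/\tau$ and $\Phi(p)=h(p)+\frac12\langle Kp,p\rangle-\langle b,p\rangle$. For a point $y$, let $y^+=J_P(b+(P-K)y)$ and $g=y-y^+$. In the rest of the proof, norms and inner products are those of $P$. The subgradient inequality for $h$ at $y^+$, together with $\theta^2P\le K\le P$, gives
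$$\Phi(p)\ge\Phi(y^+)+\langle g,p-y\rangle+\tfrac12\|g\|^2+\tfrac{\theta^2}2\|p-y\|^2 .\tag{4}$$
Let $\mathcal E(p,v)=\Phi(p)-\Phi(p^*)+\frac{\theta^2}2\|v-p^*\|^2$. For $y=(p+\theta v)/(1+\theta)$, put
$$v^+=p+(y^+-p)/\theta=(1-\theta)v+\theta y-g/\theta .$$
By convexity of the squared norm,
$$\tfrac{\theta^2}2\|v^+-p^*\|^2\le(1-\theta)\tfrac{\theta^2}2\|v-p^*\|^2+\tfrac{\theta^3}2\|y-p^*\|^2-\theta\langle g,(1-\theta)v+\theta y-p^*\rangle+\tfrac12\|g\|^2 .$$
Add to this the bounds for $\Phi(y^+)$ given by (4) at $p$ and at $p^*$, with weights $1-\theta$ and $\theta$. The terms containing $g$ cancel, and we obtain
$$\mathcal E(y^+,v^+)\le(1-\theta)\,\mathcal E(p,v).\tag{5}$$

Start with $y_0=0$. Let $\tilde p_{j+1}$ be the computed value of $p_{j+1}=y_j^+$. Put $p_0=p_1$ and $\tilde p_0=\tilde p_1$, and for $j\ge1$ define
$$y_j=\tilde p_j+\tfrac{1-\theta}{1+\theta}(\tilde p_j-\tilde p_{j-1}),\qquad v_j=p_{j-1}+(p_j-p_{j-1})/\theta,\qquad \mathcal E_j=\mathcal E(p_j,v_j).$$
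In the present norm the errors are at most $\eta'=\mu^{-1/2}\eta$. Thus $y_j=(p_j+\theta\tilde v_j)/(1+\theta)$ for some $\tilde v_j$ with $\theta\|\tilde v_j-v_j\|\le6\eta'$. Applying (5) to $(p_j,\tilde v_j)$ yields
$$\sqrt{\mathcal E_{j+1}}\le\sqrt{1-\theta}\,\big(\sqrt{\mathcal E_j}+5\eta'\big).$$
By (4) with $y=0$ and $p=p^*$, we have $\mathcal E_1\le\frac12\|p^*\|^2$. Strong convexity gives $\frac{\theta^2}2\|p_j-p^*\|^2\le\mathcal E_j$. Both required bounds follow. ∎

The following estimate is the source of the exponent $3/4$. A prime indicates evaluation at $p'$ in place of $p$.

**Lemma 5.** Let $M$ be a real square matrix with $E=E(p):=\langle Mp,p\rangle\ge0$. Let $V$ be diagonal with $\|V\|\le1$, let $t=t(p)$ be a linear functional, and let $c_1\ge1$ and $\gamma,\Delta\in[0,c_1]$. Assume that $\gamma t^2\le E$, $|t|\le c_1\|p\|$, and
$$|\langle Mp,p'\rangle|\le c_1\big(\sqrt{EE'}+|t|\sqrt{E'}+|t'|\sqrt E\big),\tag{6}$$
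$$|\langle VMp,p'\rangle-\Delta tt'|\le c_1\big(\sqrt E\,\|p'\|+\|p\|\sqrt{E'}\big).\tag{7}$$
For $0<\mu\le1$, put
$$W=I+\frac{\sqrt\mu}{4c_1}V,\qquad K=W(M+\mu I),\qquad S=\tfrac12(K+K^T),\qquad \Gamma=\gamma+\Delta\sqrt\mu+\mu .$$
Then $S\ge\frac\mu2I$ and $|\langle Kp,p'\rangle|\le s\|p\|_S\|p'\|_S$, where $s=c\,\Gamma^{-1/2}\ge1$ and $c$ depends only on $c_1$.

*Proof.* With $\delta=\sqrt\mu/(4c_1)$, we have $K=M+\delta VM+\mu W$ and $\frac34I\le W\le\frac54I$. By (7),
$$\|p\|_S^2\ge E+\delta\Delta t^2-\tfrac12\sqrt{\mu E}\,\|p\|+\tfrac34\mu\|p\|^2\ge\tfrac34E+\delta\Delta t^2+\tfrac12\mu\|p\|^2 .$$
So each of $\sqrt E$, $\sqrt\mu\,\|p\|$ and $\sqrt\Gamma\,|t|$ is at most a constant times $\|p\|_S$.

Now estimate $\langle Kp,p'\rangle$ by (6) and (7). The terms $|t|\sqrt{E'}$ and $|t'|\sqrt E$ are at most a constant times $\Gamma^{-1/2}\|p\|_S\|p'\|_S$. Every other term is at most a constant times $\|p\|_S\|p'\|_S$. Since $\Gamma\le2c_1+1$, the result follows. ∎

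## 3. Strong Convergence Theorem

In this section we solve the system whenever $Q\ge0$. For $m=2$ and $\ell_1+\ell_2\le4$, write
$$\Xi(\varepsilon)=\big[(4-\ell_1-\ell_2)\,\varepsilon+|\ell_1-\ell_2|\,\varepsilon^{3/2}+\varepsilon^2\big]^{-1/2}.$$

**Theorem 6.** Assume that $Q\ge0$. Then the solution set of (1) is closed and convex, and it is nonempty if $C$ is bounded.

Suppose that it is nonempty, and let $R=\operatorname{dist}(x^0,\operatorname{Fix}G)$. In each case below there is a deterministic algorithm, with a parameter $\mu\in(0,\mu_0]$, whose output $(x_1^\mu,\dots,x_m^\mu)$ converges strongly to a solution as $\mu\downarrow0$ and satisfies
$$\|x_1^\mu-Gx_1^\mu\|\lesssim\mu R .$$
It does not need to know $R$. Its number of calls is at most a constant times:

(i) $\mu^{-1}\log(1/\mu)$, for arbitrary systems;

(ii) $\Xi(\mu)\log^3(1/\mu)$, for potential systems with $m=2$;

(iii) $\mu^{-1/2}\log^3(1/\mu)$ for potential systems of type I, and $\mu^{-3/4}\log^3(1/\mu)$ for potential systems of type II.

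In (ii), this constant and $\mu_0$ are absolute. In (i) and (iii) they may depend on $\ell_1,\dots,\ell_m$.

*Proof.* The proof has five steps.

*Step 1. We rewrite the system as a monotone inclusion.* Put $\sigma_k=\sqrt{\ell_k}$ and $F_kw=w-\sigma_k^{-1}B_k(w/\sigma_k)$. Since $B_k$ is $1/\ell_k$-inverse strongly monotone, $I-F_k$ and $F_k$ are firmly nonexpansive. By Lemma 2, the componentwise mapping
$$J=(T_1,\dots,T_m,F_1,\dots,F_m)$$
on $H^{2m}$ equals $(I+\mathcal A)^{-1}$, where $\mathcal A$ is a product of $2m$ maximal monotone operators. In a potential system all of these are subdifferentials. One evaluation of $J$ costs $2m$ calls.

For $p=(x_1,\dots,x_m,y_1,\dots,y_m)$, put
$$d_k=x_k-x_{k+1},\qquad v_k=y_k-\tfrac{\sigma_k}2(x_k+x_{k+1}).$$
Define the matrix $M$ by
$$\begin{aligned}(Mp)_{x_k}&=d_k+\sigma_k(\sigma_kx_{k+1}-y_k)=(1-\tfrac{\ell_k}2)d_k-\sigma_kv_k,\\ (Mp)_{y_k}&=y_k-\sigma_kx_{k+1}=v_k+\tfrac{\sigma_k}2d_k .\end{aligned}\tag{8}$$
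The inclusion $0\in\mathcal Ap+Mp$ means that $p=J(p-Mp)$, that is,
$$y_k=\sigma_kx_{k+1}-\sigma_k^{-1}B_kx_{k+1},\qquad x_k=T_k\big(x_{k+1}-\sigma_k(\sigma_kx_{k+1}-y_k)\big).\tag{9}$$
Eliminating $y_k$ gives exactly (1).

For $p,p'\in\mathbf R^{2m}$, formula (8) gives
$$\langle Mp,p'\rangle=\sum_kd_kx_k'+\sum_k\big(v_k+\tfrac{\sigma_k}2d_k\big)\big(v_k'-\tfrac{\sigma_k}2d_k'\big).\tag{10}$$
Because $\sum d_k=0$, this depends only on $(d,v)$ and $(d',v')$. Moreover $\sum d_kx_k=\frac12\sum d_k^2$, so
$$E(p)=\langle Mp,p\rangle=\tfrac14Q(d)+\|v\|^2\ge0 .\tag{11}$$
Thus Lemma 2(iv) applies. The solution set of (1) is a linear image of $\mathcal Z$, hence convex. It is closed by continuity.

*Step 2. We regularize the inclusion.* Put $z_{m+1}=x^0$ and $z_k=T_k(I-B_k)z_{k+1}$ for $k=m,\dots,1$, without identifying $z_{m+1}$ with $z_1$. Set
$$w^0=\big(((I-B_k)z_{k+1})_k,\ (\sigma_kz_{k+1})_k\big),\qquad p^0=Jw^0,\qquad g^0=w^0-p^0\in\mathcal Ap^0 .$$
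Let $p_\mu$ solve (2), so that
$$p_\mu=J\big(p_\mu-Mp_\mu-\mu(p_\mu-p^0)\big).\tag{12}$$
Its $x$-components lie in $C$, and $y_k=F_k(\sigma_kx_{k+1}-\mu(y_k-y_k^0))$. If $C$ is bounded, it follows that $p_\mu$ is bounded for $\mu\le1/2$. A solution then exists by Lemma 2(iv).

Now let $p^*$ be a zero of $\mathcal A+M$ with $\|x_1^*-x^0\|\le2R$. The vector $w^*=p^*-Mp^*$ is obtained from $x_1^*$ by the same formulas that produce $w^0$ from $x^0$. Each $I-B_k$ is $(1+\ell_k)$-Lipschitz, so $\|p^0-p^*\|\le\|w^0-w^*\|\lesssim R$. Therefore
$$\|p_\mu-p^0\|\lesssim R,\qquad \|b\|\lesssim R,\quad\text{where } b=-g^0-Mp^0 .$$

*Step 3. We show that it suffices to find $\tilde p$ with $\|\tilde p-p_\mu\|\lesssim\mu R$.* Output the $x$-components of $\tilde p$. They converge strongly to a solution by Lemma 2(iv). By (12), $\|\tilde p-J(\tilde p-M\tilde p)\|\lesssim\mu R$. Thus both equations (9) hold with errors $\lesssim\mu R$, and so
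$$\|x_k^\mu-T_k(I-B_k)x_{k+1}^\mu\|\lesssim\mu R .$$
Composing these $m$ estimates gives the residual bound.

*Step 4. We compute $\tilde p$.* For a positive diagonal matrix $W$, put
$$\mathcal Bp=W\big(\mathcal A(p+p^0)-g^0\big),\qquad K=W(M+\mu I).$$
Since $\mathcal A$ acts componentwise, $\mathcal B$ is maximal monotone, and it is a subdifferential in a potential system. We have $0\in\mathcal B0$ and
$$p_\mu=p^0+J_K(Wb),\qquad J_Ww=J(W^{-1}w+w^0)-p^0 .$$
So $J_W$ costs $2m$ calls, and we need a 1-approximation of $J_K$. All matrices used below are admissible when $\mu$ is small.

For (i), take $W=P=I$. Lemma 4(a) applies with $\tau\lesssim1/\mu$, which gives the assertion.

For a potential system, suppose that $M$ satisfies the hypotheses of Lemma 5, and take $W,K,S,s,\Gamma$ from that lemma. Constants may now depend on $c_1$, and $s\lesssim\mu^{-1/2}$. Put $P_1=sS$ and $P_2=sS+s^{-1}I$. We apply Lemma 4 three times.

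1. *From $J_K$ to $J_{P_1}$.* Lemma 5 gives $\|Kp\|_{S^{-1}}\le s\|p\|_S$. Hence (a) holds with $\tau=s$.
2. *From $J_{P_1}$ to $J_{P_2}$.* We have $P_1\le P_2\le(1+2/(s^2\mu))P_1$. Hence (b) holds with $\tau\lesssim1/(s\sqrt\mu)$.
3. *From $J_{P_2}$ to $J_W$.* The eigenvalues of $P_2$ lie between $1/s$ and a constant times $s$. Hence (a) holds with $\tau\lesssim s$.

The total number of calls is at most a constant times
$$s\cdot\frac1{s\sqrt\mu}\cdot s\cdot\log^3\frac1\mu\ \lesssim\ (\mu\Gamma)^{-1/2}\log^3\frac1\mu .\tag{13}$$

*Step 5. We verify the hypotheses of Lemma 5.*

*The case $m=2$.* Put $t=(x_1-x_2)/2$, $\gamma=4-\ell_1-\ell_2$ and $\Delta=|\ell_1-\ell_2|$. By (10),
$$\langle Mp,p'\rangle=\gamma tt'+\langle v,v'\rangle+t(\sigma_1v_1'-\sigma_2v_2')-t'(\sigma_1v_1-\sigma_2v_2).$$
Thus $E=\gamma t^2+\|v\|^2$, and (6) holds. For $V_0=\operatorname{diag}(1,-1,0,0)$, formula (8) gives
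$$\langle V_0Mp,p'\rangle=(\ell_2-\ell_1)tt'+\tfrac\gamma2t(x_1'+x_2')-\sigma_1v_1x_1'+\sigma_2v_2x_2' .$$
Since $\gamma|t|\le2\sqrt E$, (7) holds for $V=V_0$ or $V=-V_0$, with an absolute constant $c_1$. As $(\mu\Gamma)^{-1/2}=\Xi(\mu)$, estimate (13) proves (ii).

*Type I.* By (11), $E$ dominates a positive multiple of $\|d\|^2+\|v\|^2$. We may take $t=0$, $V=0$, $\Delta=0$ and $\gamma=1$. Then (13) gives the exponent $1/2$.

*Type II.* Write $d=td^*+d^\perp$, with $d^*$ as in Lemma 3 and $d^\perp\perp d^*$. Then $E$ dominates a positive multiple of $\|d^\perp\|^2+\|v\|^2$. The coefficient of $tt'$ in (10) is $Q(d^*)/4=0$, so (6) holds.

By (8), $(Mp)_{x_k}=t/2+O(\sqrt E)$ for every $k$. Choose $j$ with $\ell_j<2$. Let $V$ have entry $1$ at $x_j$, entry $-1$ at $x_{j+1}$, and zeros elsewhere. Then
$$\langle VMp,p'\rangle=\tfrac12td_j'+O(\sqrt E\,\|p'\|)=\tfrac12d_j^*\,tt'+O\big(\|p\|\sqrt{E'}+\sqrt E\,\|p'\|\big).$$
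So Lemma 5 applies with $\gamma=0$ and $\Delta=d_j^*/2>0$. Now $\Gamma\ge\Delta\sqrt\mu$, and (13) gives the exponent $3/4$. ∎

## 4. Lower Bound Theorem

In this section we show that the bounds of Theorem 6 are optimal apart from the logarithms. The hard systems have $C=H$ and affine mappings $T_k$, $A_k$.

**Theorem 7.** Let $\dim H=\infty$ and $Q\ge0$. There are $c,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$:

(i) $N_{\rm all}(\varepsilon)\ge c\varepsilon^{-1}$ and $N_{\rm pot}(\varepsilon)\ge c\varepsilon^{-1/2}$;

(ii) $N_{\rm pot}(\varepsilon)\ge c\,\Xi(\varepsilon)$ if $m=2$, and here $c$ and $\varepsilon_0$ are absolute;

(iii) $N_{\rm pot}(\varepsilon)\ge c\varepsilon^{-3/4}$ in type II, and $N_{\rm pot}(\varepsilon)\ge c\varepsilon^{-1}$ in type III.

*Proof.* By translation we may take $x^0=0$. Let $Z$ be the shift $(Z\xi)_i=\xi_{i-1}$ on $l^2(\mathbf Z)$, let $e_0$ be the unit vector at the origin, and put
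$$X=\tfrac12(Z+Z^*),\qquad Y=\tfrac12(Z-Z^*).$$
These operators commute, $X=X^*\le I$, $Y^*=-Y$ and $X^2-Y^2=I$. Let $H_0=\mathbf R^2\otimes l^2(\mathbf Z)$. Let $\mathcal K_n$ be the subspace of vectors supported on $|i|<n$, so that $\mathcal K_0=\{0\}$.

Fix $0<\kappa\le1/2$, $\rho>0$ and $0\le a<1$. A *chain* consists of firmly nonexpansive linear mappings $T_k^0$ and $1/\ell_k$-inverse strongly monotone linear mappings $B_k$ on $H_0$, with two properties:

- Each of them maps $\mathcal K_n$ into $\mathcal K_{n+1}$, for every $n$.
- For some unit vector $u\in\mathbf R^2$, the range of $G_0=T_1^0(I-B_1)\cdots T_m^0(I-B_m)$ lies in $u\otimes l^2(\mathbf Z)$, and on this subspace $I-G_0$ acts as
$$D=\kappa I+\rho(I-X-aY).$$

Given a chain, put $T_1x=T_1^0x+u\otimes e_0$ and $T_k=T_k^0$ for $k\ge2$. Then $Gx=G_0x+u\otimes e_0$.

*Step 1. We show that vectors with short support have a large residual.* Since $\langle D\xi,\xi\rangle\ge\kappa\|\xi\|^2$, the operator $I-G_0$ has the inverse $I+D^{-1}G_0$, of norm $\lesssim1/\kappa$. The unique fixed point of $G$ is $x^*=u\otimes D^{-1}e_0$.

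Define $\omega,\omega'>0$ by
$$\cosh\omega-1+a\sinh\omega=\frac\kappa\rho=\cosh\omega'-1-a\sinh\omega' .$$
Then $\omega'\ge\omega$ and
$$\frac1\omega\ge\max\Big\{\sqrt{\frac\rho{2\kappa}},\ \frac{\rho a}\kappa\Big\}.\tag{14}$$
Let $\xi_i=e^{-\omega i}$ for $i\ge0$ and $\xi_i=e^{\omega'i}$ for $i\le0$. Then $D\xi$ vanishes away from the origin, so $D^{-1}e_0$ is a multiple of $\xi$. For $n=\lfloor1/\omega\rfloor$ we obtain
$$\operatorname{dist}(x^*,\mathcal K_n)\ge2^{-1/2}e^{-\omega n}\|x^*\|>\tfrac14\|x^*\| .$$
Together with the bound on $(I-G_0)^{-1}$, this gives a constant $c_0\in(0,1]$, with $1/c_0\lesssim1$, such that
$$\|x-Gx\|>c_0\kappa\|x^*\|\qquad(x\in\mathcal K_n).\tag{15}$$

*Step 2. We turn a chain into a system.* Replace each $T_k^0$ by $T_k^0+\eta(I-T_k^0)$, with $\eta>0$ small. Both $x^*$ and $(I-G_0)^{-1}$ depend continuously on $\eta$, so (15) persists after halving $c_0$. Rescale the constant term of $T_1$ so that $\|x^*\|=1$.

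Each $T_k$ is now firmly nonexpansive and strongly monotone. Hence $T_k^{-1}-I$ is a continuous monotone affine mapping on $H_0$, and $T_k$ is the resolvent of
$$\Theta_k(x,y)=\nu_k^{-1}\langle T_k^{-1}x-x,\,y-x\rangle .$$
If all $T_k^0$ and $B_k$ are self-adjoint, then $T_k^{-1}-I$ and $B_k$ are gradients of continuous convex quadratics. In that case the same mappings come from a potential system.

*Step 3. We pass to arbitrary algorithms.* For a linear isometry $U:H_0\to H$, the mappings $I-U(I-T_k)U^*$ and $UB_kU^*$ define a system of the same kind on $C=H$. It has the fixed point $Ux^*$, of norm one. Its residual at $z$ is $\|U^*z-GU^*z\|$.

Let an algorithm make calls at $z_0,\dots,z_{n-1}$ and return $z_n$. We construct $U$ during the run. When $z_j$ is presented, $U$ has been defined on $\mathcal K_j$. If $j<n$, extend it to $\mathcal K_{j+1}$ so that the image of $\mathcal K_{j+1}\ominus\mathcal K_j$ is orthogonal to $U\mathcal K_j$ and to $z_0,\dots,z_j$. If $j=n$, extend it in the same way to all of $H_0$.

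For the final isometry, $U^*z_j\in\mathcal K_j$, and the answer to the call at $z_j$ depends only on $U|_{\mathcal K_{j+1}}$. The construction is therefore consistent. By (15), the residual at $z_n$ exceeds $c_0\kappa$. Thus
$$N_{\rm all}(c_0\kappa)\ge1/\omega,\qquad\text{and}\qquad N_{\rm pot}(c_0\kappa)\ge1/\omega\ \text{ if the chain is self-adjoint}.\tag{16}$$
From now on we take $\kappa=\varepsilon/c_0$.

*Step 4. We prove (i).* Take all $B_k=0$, take $T_k^0=I$ for $k\ge2$, and let
$$T_1^0=uu^T\otimes\tfrac{1-\kappa}2(I+X+aY).$$
The operator $X+aY$ is a convex combination of $Z$ and $Z^*$, so $T_1^0$ is firmly nonexpansive. This is a chain with $\rho=(1-\kappa)/2$. Apply (14) and (16) with $a=1/2$, and then with $a=0$, where the chain is self-adjoint. This proves (i).

*Step 5. We construct self-adjoint chains with $a>0$.* Let $\alpha\in[-1,1]^m$ satisfy $\sum\alpha_k=0$, and put
$$\lambda_k=1-(1-\tfrac{\ell_k}2)(1-\cos\alpha_k)>0 .$$
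We claim that, for any index $j$,
$$\lambda_1\cdots\lambda_m\ge1-\kappa\quad\Longrightarrow\quad N_{\rm pot}(c_0\kappa)\gtrsim\min\{\ell_j,1\}\,\frac{|\alpha_j|}\kappa .\tag{17}$$

Replacing $\alpha$ by $-\alpha$ if necessary, assume that $\alpha_j\ge0$. Choose angles $\beta_k$ with $\beta_k-\beta_{k+1}=\alpha_k$. Let $u_k=(\cos\beta_k,\sin\beta_k)$, and let $O_k$ be the rotation of $\mathbf R^2$ through $(\beta_k+\beta_{k+1})/2$. Define self-adjoint involutions of $H_0$ by
$$R_j=\begin{pmatrix}X&-Y\\Y&-X\end{pmatrix},\qquad R_k=\begin{pmatrix}I&0\\0&-I\end{pmatrix}\quad(k\ne j).$$
With $r=(1-\kappa)/(\lambda_1\cdots\lambda_m)\in(0,1]$, put
$$B_k=\tfrac{\ell_k}2(I-O_kR_kO_k^*),\qquad T_1^0=r\,u_1u_1^T,\qquad T_k^0=u_ku_k^T\quad(k\ge2).\tag{18}$$
Each $B_k$ is $\ell_k$ times an orthogonal projection.

We have $O_k^*u_k=(\cos\frac{\alpha_k}2,\sin\frac{\alpha_k}2)$ and $O_k^*u_{k+1}=(\cos\frac{\alpha_k}2,-\sin\frac{\alpha_k}2)$. With $a=\sin\alpha_j$, direct multiplication gives
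$$u_k^T(I-B_k)u_{k+1}=\lambda_kI\quad(k\ne j),\qquad u_j^T(I-B_j)u_{j+1}=\lambda_jI-\tfrac{\ell_j}2(I-X-aY).$$
Hence (18) is a self-adjoint chain, with $u=u_1$ and
$$\rho=\frac{(1-\kappa)\ell_j}{2\lambda_j}\ge\frac18\min\{\ell_j,1\}.$$
Now (14) and (16) prove (17).

*Step 6. We choose the angles.* Let $m=2$, $\gamma=4-\ell_1-\ell_2$ and $\Delta=|\ell_1-\ell_2|$. If both $\ell_k<1$, then $\gamma>2$, and (ii) follows from Step 4. Otherwise choose $j$ with $\ell_j\ge1$, and take
$$\alpha=(t,-t),\qquad t=\Big(\frac\kappa{\gamma+\Delta\sqrt\kappa+\kappa}\Big)^{1/2}\le1 .$$
With $h=1-\cos t\le t^2/2$, we have
$$\lambda_1\lambda_2=\Big(1-\frac{\gamma h}4\Big)^2-\Big(\frac{\Delta h}4\Big)^2\ge1-\frac{\gamma t^2}4-\frac{\Delta^2t^4}{64}\ge1-\kappa .$$
Since $t/\kappa=\Xi(\kappa)\ge c_0\,\Xi(\varepsilon)$, (17) proves (ii).

For general $m$, Taylor's formula gives
$$\lambda_1\cdots\lambda_m=1-\tfrac14Q(\alpha)+O(\|\alpha\|^4).\tag{19}$$
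In type II, take $\alpha=c\kappa^{1/4}d^*$ with $c>0$ small. Then $Q(\alpha)=0$, and (17) gives a bound of order $\kappa^{-3/4}$. In type III, put the entries $1$ and $-1$ at two indices with $\ell_k=2$, and zeros elsewhere. Then all $\lambda_k=1$, and (17) gives a bound of order $\kappa^{-1}$. This proves (iii). ∎

## 5. Nonexistence Theorem

In this section we show that the condition $Q\ge0$ cannot be weakened. We then collect the consequences of the three theorems.

**Theorem 8.** Let $\dim H=\infty$, and suppose that $Q$ takes a negative value. Then:

(i) some potential system on a closed ball $C$ has no solution;

(ii) there is $\varepsilon_0>0$ such that $N_{\rm pot}(\varepsilon)=N_{\rm all}(\varepsilon)=\infty$ for $0<\varepsilon<\varepsilon_0$.

*Proof.* Identify $H$ with $\mathbf R^2\otimes H'$, where $\dim H'=\infty$. Choose $\alpha$ with $\sum\alpha_k=0$, $Q(\alpha)<0$ and $\alpha_1\ne0$. Put $q=\lambda_2\cdots\lambda_m$. By (19), after scaling $\alpha$ down we have $|\alpha_k|\le1$ and
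$$q\lambda_1>1>q\,(1-\tfrac{\ell_1}2)\cos\alpha_1 .\tag{20}$$
Define $u_k$ and the $2\times2$ matrices $B_k$ as in (18), now with $R_k=\operatorname{diag}(1,-1)$ for every $k$. Thus $u_k^T(I-B_k)u_{k+1}=\lambda_k$ for all $k$.

(i) By (20), the open segment between $\frac{\ell_1}2I$ and $B_1$ contains a matrix $B$ with $q\,u_1^T(I-B)u_2=1$. Its eigenvalues lie in $(0,\ell_1)$.

Let $\mathbb B$ be the closed unit ball of $H'$, let $(e_i)_{i\ge1}$ be orthonormal in $H'$, and put
$$f(\xi)=(1-\|\xi\|^2)e_1+\sum_{i\ge1}\langle\xi,e_i\rangle e_{i+1}.$$
This polynomial mapping sends $\mathbb B$ into itself. A fixed point would lie in the closed span of the $e_i$ and have all its coordinates equal, so it would be 0. Since $f(0)=e_1$, there is no fixed point.

Let $C$ be a closed ball about 0 whose radius exceeds 1 and all the products $\lambda_k\cdots\lambda_m$. Let $\chi:\mathbf R\to\mathbf R$ be smooth and compactly supported, with $\chi(\|x\|^2)=1$ near $C$. Let $u_2^\perp$ be a unit vector orthogonal to $u_2$, and define
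$$\psi(x)=\chi(\|x\|^2)\,\frac{\langle f(\xi)-\xi,\upsilon\rangle}{\langle u_1,u_2^\perp\rangle}\qquad\text{for }x=q\,u_2\otimes\xi+u_2^\perp\otimes\upsilon .$$
The denominator is nonzero because $0<|\alpha_1|\le1$. The Hessian of $\psi$ is bounded. So for small $\eta\in(0,1)$, the mapping $B-\eta\nabla\psi$ is an $\ell_1$-Lipschitz gradient of a convex function. By Lemma 2(iii) we may use it in place of $B_1$.

Put $C_1=u_1\otimes\mathbb B$ and $C_k=u_k\otimes H'$ for $k\ge2$. Take $\nu_k\varphi_k=L\operatorname{dist}(\cdot,C_k)$, where $L$ bounds $\|x-B_kx\|$ for all $x\in C$ and all $k$. On the ball of radius $L$, the proximal mapping of $L\operatorname{dist}(\cdot,C_k)$ is $P_{C_k}$. Hence $T_kw=P_{C_k}w$ whenever $\|w\|\le L$ and $P_{C_k}w\in C$.

Suppose that this system has a solution. Since $C_1\subset C$, we get $x_1=u_1\otimes\xi$ with $\xi\in\mathbb B$. Then $x_k=\lambda_k\cdots\lambda_m\,u_k\otimes\xi$, successively for $k=m,\dots,2$. The first equation becomes
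$$\xi=P_{\mathbb B}\big(\xi+\eta(f(\xi)-\xi)\big)=\xi+\eta(f(\xi)-\xi).$$
Thus $f(\xi)=\xi$, a contradiction.

(ii) Take $x^0=0$. Consider the convex set of all tuples of symmetric $2\times2$ matrices $T_k$ and $B_k$ with eigenvalues in $(0,1)$ and $(0,\ell_k)$, respectively. Write $G_0=T_1(I-B_1)\cdots T_m(I-B_m)$.

The closure of this set contains the tuple formed by $T_k=u_ku_k^T$ and the matrices $B_k$ chosen before (i). For that tuple, $\det(I-G_0)=1-q\lambda_1<0$. The determinant is positive when the $T_k$ are small. Hence it vanishes at some tuple of the set, which we now fix.

There are vectors $\bar x_k\in\mathbf R^2$ with $\bar x_k=T_k(I-B_k)\bar x_{k+1}$ and $\|\bar x_1\|=1$. In particular $\bar x_2\ne0$. Since $T_1$ is invertible, we can choose $b\in\mathbf R^2$ with $T_1b\notin\operatorname{ran}(I-G_0)$. Fix a unit vector $e\in H'$, and consider the potential system on $C=H$ given by these matrices, with $B_1$ replaced by $x\mapsto B_1x+\eta\,b\otimes e$. At every point its residual is at least
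$$\varepsilon_0=\eta\operatorname{dist}\big(T_1b,\operatorname{ran}(I-G_0)\big)>0 .$$

For a unit vector $e'\in H'$, put $\bar x=\bar x_2\otimes e'$ and
$$\psi(x)=\langle b\otimes e,x-\bar x\rangle\,\chi(\|x-\bar x\|^2),$$
where now $\chi$ is smooth, $\chi(0)=1$, and $\chi=0$ on $[\|\bar x_2\|^2/2,\infty)$. The Hessian of $\psi$ is bounded independently of $e'$. Fix $\eta>0$ so small that, for every $e'$,
$$x\mapsto B_1x+\eta\,b\otimes e-\eta\nabla\psi(x)$$
is an $\ell_1$-Lipschitz gradient of a convex function. Since $\nabla\psi(\bar x)=b\otimes e$, the system modified in this way has the fixed point $\bar x_1\otimes e'$, of norm one.

Run any algorithm with finitely many calls on the unmodified system. Choose $e'$ so that $\bar x$ is orthogonal to all points of call, and to the argument of $B_1$ that occurs when $G$ is applied to the output. Then $\nabla\psi$ vanishes at all these points. On the modified system, the algorithm therefore returns the same point, with the same residual. That residual is at least $\varepsilon_0$. ∎

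Theorems 6–8 give the following two statements.

**Corollary 9.** Let $m=2$ and $\dim H=\infty$. Every system (1) with the given constants and bounded $C$ has a solution if and only if $\ell_1+\ell_2\le4$. There are absolute constants $c,c',\varepsilon_0>0$ such that, throughout this range,
$$c\,\Xi(\varepsilon)\le N_{\rm pot}(\varepsilon)\le c'\,\Xi(\varepsilon)\log^3(1/\varepsilon)\qquad(0<\varepsilon\le\varepsilon_0).$$

**Corollary 10.** Let $m\ge2$ and $\dim H=\infty$. Every system (1) with the given constants and bounded $C$ has a solution if and only if $Q\ge0$. In that case
$$\lim_{\varepsilon\downarrow0}\frac{\log N_{\rm all}(\varepsilon)}{\log(1/\varepsilon)}=1,\qquad \lim_{\varepsilon\downarrow0}\frac{\log N_{\rm pot}(\varepsilon)}{\log(1/\varepsilon)}=\begin{cases}1/2&\text{in type I},\\3/4&\text{in type II},\\1&\text{in type III}.\end{cases}$$

**Remark 11.** These results compare with [1–3] as follows.

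(i) The square $0<\ell_1,\ell_2<2$ is replaced by the triangle $\ell_1+\ell_2\le4$, which is the largest possible range in infinite dimensions. The mapping $G$ need not be nonexpansive there. For example, $T_1=T_2=I$, $B_1=3I$ and $B_2=0$ give $G=-2I$.

(ii) Strong convergence now comes with a residual bound whose cost is optimal up to logarithms. For potential systems of types I and II, this cost is of lower order than the $1/\varepsilon$ required for general nonexpansive mappings [6].

(iii) We treat the system itself, without the side constraints of [1]. The lower bounds concern deterministic algorithms in infinite dimensions. We have not determined whether the logarithmic factors can be removed.

**Example 12.** Let $m=2$ and $\zeta_1=\zeta_2=1$, and take $\alpha=(t,-t)$ in (18). The chain has drift $\sin t$, and its killing rate $\kappa$ must be at least $1-\lambda_1\lambda_2$. Write $h=1-\cos t$.

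| $(\nu_1,\nu_2)$ | $1-\lambda_1\lambda_2$ | Order of $t$ allowed for $\kappa\approx\varepsilon$ | $N_{\rm pot}(\varepsilon)$, up to constants and logarithms |
|---|---|---|---|
| $(2,1)$ | $h/2$ | $\varepsilon^{1/2}$ | $\varepsilon^{-1/2}$ |
| $(3,1)$ | $h^2/4$ | $\varepsilon^{1/4}$ | $\varepsilon^{-3/4}$ |
| $(2,2)$ | $0$ | $1$ | $\varepsilon^{-1}$ |

In each row the cost is of order $t/\varepsilon$. For $(\nu_1,\nu_2)=(3,2)$ we have $1-\lambda_1\lambda_2=-h/2<0$, and Theorem 8 applies.

## References

[1] The source paper, on a composite shrinking projection algorithm and a weakly convergent algorithm for systems of generalized equilibria with constraints, *Abstract and Applied Analysis*. See its system (12), Proposition CY, and Theorems 23 and 28.

[2] L.-C. Ceng, C.-Y. Wang, and J.-C. Yao, "Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities," *Math. Methods Oper. Res.* 67 (2008), 375–390.

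[3] L.-C. Ceng and J.-C. Yao, "A relaxed extragradient-like method for a generalized mixed equilibrium problem, a general system of generalized equilibria and a fixed point problem," *Nonlinear Anal.* 72 (2010), 1922–1937.

[4] S. Bartz, M. N. Dao, and H. M. Phan, "Conical averagedness and convergence analysis of fixed point algorithms," *J. Global Optim.* 82 (2022), 351–373.

[5] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optim. Lett.* 15 (2021), 405–418.

[6] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," *Proc. ICML*, 2022.

[7] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[8] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity* 8 (1992), 153–175.

[9] J.-B. Baillon, P. L. Combettes, and R. Cominetti, "There is no variational characterization of the cycles in the method of periodic projections," *J. Funct. Anal.* 262 (2012), 400–408.

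[10] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel, "Accelerating smooth games by manipulating spectral shapes," *Proc. AISTATS*, 2020; arXiv:2001.00602.

[11] J. Lee, E. K. Ryu, and C. Yun, "Nesterov acceleration with operator decomposition," arXiv:2604.11105, 2026.

[12] L. M. Briceño-Arias and P. L. Combettes, "Monotone operator methods for Nash equilibria in non-potential games," in *Computational and Analytical Mathematics*, Springer, 2013.

[13] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave $n$-person games," *Econometrica* 33 (1965), 520–534.

[14] P.-L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM J. Numer. Anal.* 16 (1979), 964–979.

[15] T. Lin, C. Jin, and M. I. Jordan, "Near-optimal algorithms for minimax optimization," *Proc. COLT*, 2020.

[16] M. Schmidt, N. Le Roux, and F. Bach, "Convergence rates of inexact proximal-gradient methods for convex optimization," *Proc. NIPS*, 2011.

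[17] S. Kakutani, "Topological properties of the unit sphere of a Hilbert space," *Proc. Imp. Acad. Tokyo* 19 (1943), 269–271.

[18] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *J. Nonlinear Convex Anal.* 6 (2005), 117–136.

[19] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
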